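# The Coordination Cost of Overlapping Multi-Bandit Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarlett, Bogunovic, and Cevher showed that the best arms of overlapping groups can be identified with error probability $\delta$ using roughly $HL$ pulls. Here $L=\log(1/\delta)$, and the complexity $H$ charges each arm once, however many groups contain it. We determine how much coordination this saving requires. Each group is given to an agent that adaptively pulls its own arms, with no prior bound on the gaps, and the agents pool their data after each of $R$ rounds. When every arm lies in at most $d$ groups, we show that the optimal ratio of the expected total number of pulls to $H$, in the worst case over groups and instances, is
$$\max\big\{L,\ (d\,L^{\min\{R,2\}})^{1/R}\big\}$$
up to logarithmic factors. The lower bound holds for Gaussian rewards, and is attained by the groups that encode top-$k$ ranking. As $\delta\to0$, our bounds match up to absolute constants: the worst-case loss against a central learner is $\Theta(d)$ with one round, $\Theta(\sqrt d)$ with two, and $\Theta(1)$ with three.

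## I. Introduction

In the overlapping multi-bandit problem [1], a learner is given $n$ arms and a family of groups of arms, and must find the best arm of every group. The main finding of [1] is that overlap is essentially free. Each arm needs to be sampled only as accurately as its most demanding group requires, and the same samples then serve all of its other groups. If an arm can lie in $d$ groups, this saves up to a factor of $d$ over treating the groups separately.

The algorithms of [1] obtain this saving through a central learner that sees every reward. Suppose instead that the groups are product categories, each tested by its own team, and that the teams exchange results only a few times. A team that needs an accurate estimate of a shared product does not know how many other teams need it too. If all such teams go ahead, the work is duplicated, and if they all wait, it is not done. In this paper, we ask how much of the saving survives with $R$ exchanges.

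### A. Related Work

The multi-bandit problem with disjoint groups was studied in [2], [3]. For overlapping groups, [1] gives a lower bound and two nearly matching algorithms, one of which is based on successive elimination [4].

Limited interaction in best-arm identification was introduced in [5] and developed in [6], [7]. There, every agent can pull every arm, and the cost is parallel running time. At fixed confidence, near-linear speedup takes a number of rounds roughly logarithmic in the inverse gap [5], [6]. Those lower bounds do not concern the total number of pulls, which a single agent could minimize alone. Our induction over shrinking gaps follows the pattern of the fixed-confidence lower bound in [6], but the obstacle in each round is different.

Other works let the mean of an arm vary between agents, and define the answer through averages of these means [8]–[10]. The closest to ours is [8], in which clients hold overlapping subsets of arms and each seeks its own best arm. Communication in [8] occurs at predetermined times, and the bounds on the number of rounds are of order $\log\log(1/\delta)$. Overlapping local arm sets have also been studied for cumulative regret [11]. In our setting, each agent could solve its problem alone, and communication serves only to avoid duplication. We are not aware of an earlier tradeoff between rounds, overlap, and total pulls for this setting.

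Our protocol borrows three known ideas: random sampling of constraints [12], exploring at low confidence before verifying at high confidence [13], and interleaving procedures to control the expected stopping time [14].

### B. Contributions

With $L=\log(1/\delta)$ and $\delta\le 0.01$, define
$$\Phi_R(d)=\max\big\{L,\ (d\,L^{\min\{R,2\}})^{1/R}\big\}. \tag{1}$$
Thus $\Phi_1(d)=dL$ and $\Phi_2(d)=\sqrt d\,L$. Let $H$ be the complexity measure of [1], recalled in Section II. We prove the following.

- For $R\in\{1,2\}$, every protocol needs $\Omega(\Phi_R(d)H)$ expected pulls on some instance, even with groups of size two (Theorem 1).
- For every $R$, the same lower bound holds up to a factor of $O(\log^7 d)$ on a top-$k$ ranking family from [1] (Theorem 2 and Section V).
- For every family of groups and all sub-Gaussian rewards, $O(\Phi_R(d)H)$ expected pulls suffice, up to one factor that is logarithmic in $ndL$ and doubly logarithmic in the inverse gaps (Theorem 3).

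The lower bounds are for Gaussian rewards and, as in [1], for protocols that are correct on all identifiable instances. They imply that at fixed $\delta$, coming within a factor $\mathrm{polylog}(d)$ of the bounds of [1] can require $\Omega(\log d/\log\log d)$ rounds. For disjoint groups, one round suffices.

## II. Problem Setup

There are $n$ arms with means $\mu_j\in(0,1)$ and sub-Gaussian rewards with parameter $\frac12$. A *Gaussian instance* has Gaussian rewards of variance $\frac14$. We are given a family $\mathcal G$ of $m$ groups $G\subseteq[n]$. Every group has at least two arms, and every arm lies in at least one and at most $d$ groups. For $j\in G$, define
$$\Delta_{j,G}=\Big|\mu_j-\max_{i\in G\setminus\{j\}}\mu_i\Big|,\qquad \Delta_j=\min_{G\ni j}\Delta_{j,G},\qquad H=\sum_{j=1}^n\frac1{\Delta_j^2}. \tag{2}$$
The $\Delta_j$ are the gaps of [1], and we write $\Delta_{\min}=\min_j\Delta_j$. An instance is *identifiable* if every group has a unique best arm, or equivalently if $\Delta_{\min}>0$.

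An *$R$-round protocol* has one agent per group, and we identify each agent with its group. At the start of a round, all agents know the *history*, which consists of a shared random seed and all pulls and rewards from earlier rounds. Agent $G$ then pulls arms of $G$ one at a time. It chooses each pull, and when to stop, from the history and its own rewards in the current round. The round ends once all agents have stopped, so its length may depend on the data. After round $R$, an arm is recommended for every group based on all of the data.

A protocol is *$\delta$-correct* if, on every identifiable instance, it terminates almost surely and all of its recommendations are correct with probability at least $1-\delta$. The total number of pulls is denoted by $T$, and the number in the first $r$ rounds by $T_{\le r}$. Throughout, $\delta\le0.01$, and $C,C_0,C_1,C_2$ denote absolute constants.

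We will repeatedly use the following consequence of the definition.

**Locality.** *Given the history, the law of what a set of agents does in the next round depends only on the reward distributions of the arms in their groups.*

### A. Auxiliary Results

A protocol is a special case of a central algorithm. Hence, by [1, Theorem 1 and Remark 1], every $\delta$-correct protocol satisfies
$$\mathbb E_\mu[T]\ge\frac H2\log\frac1{2.4\delta}\ge\frac{HL}{3} \tag{3}$$
on every identifiable Gaussian instance.

By an *experiment*, we mean any sequential rule for pulling arms, which may be randomized and need not halt. For example, one may run the first $r-1$ rounds of a protocol, followed by only some of the agents in round $r$. The next lemma is standard, and is proved in Appendix A.

**Lemma 1.** (Change of measure) *Let the Gaussian instances $\mu,\mu'$ differ only on a set $D$ of arms, and by at most $\epsilon$ on each. Let $f\in[0,1]$ be a function of the transcript of an experiment, equal to zero unless the experiment halts after at most $t$ pulls of arms in $D$. Then*
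$$(\mathbb E_\mu f)^2\le e^{4t\epsilon^2}\,\mathbb E_{\mu'}f, \tag{4}$$
$$|\mathbb E_\mu f-\mathbb E_{\mu'}f|\le\epsilon\sqrt t. \tag{5}$$

The following lemma isolates the difficulty of the last round. Evidence against a tie must come from earlier rounds, or from agents that would be able to recognize the tie. Pulls made by the other agents in the last round do not count.

**Lemma 2.** (Last round) *Consider a $\delta$-correct $R$-round protocol and a non-identifiable Gaussian instance $\mu^\circ$. Let $\mathcal A$ be a set of agents such that, for every $G\notin\mathcal A$, some identifiable Gaussian instance agrees with $\mu^\circ$ on $G$. Let $\mu$ be an identifiable Gaussian instance that differs from $\mu^\circ$ only on $D$, and by at most $\epsilon$ on each arm. Let $Z$ count the pulls of arms in $D$ that are made either before round $R$, or in round $R$ by agents in $\mathcal A$. Then*
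$$\mathbb P_\mu\Big[Z\le\frac{L}{8\epsilon^2}\Big]<\frac12. \tag{6}$$

*Proof.* Under $\mu^\circ$, some group $G_0$ has two best arms $i$ and $j$. There are identifiable instances arbitrarily close to $\mu^\circ$ in which $i$ is best in $G_0$. By (5), for every $t$, the $\mu^\circ$-probability that $T\le t$ and the recommendation for $G_0$ differs from $i$ is at most $\delta$. The same holds for $j$. Letting $t\to\infty$ gives $\mathbb P_{\mu^\circ}[T<\infty]\le2\delta$.

Next, fix $G\notin\mathcal A$ and an identifiable $\mu'$ that agrees with $\mu^\circ$ on $G$. Consider the conditional probability, given the history, that $G$ never stops in round $R$. By locality, this is the same function under $\mu^\circ$ and $\mu'$, and it vanishes $\mu'$-almost surely. Applying (4) to histories of each bounded length shows that it also vanishes on $\mu^\circ$-almost every finite history.

Now consider the experiment consisting of the first $R-1$ rounds, followed by the agents of $\mathcal A$ in round $R$. Under $\mu^\circ$, if this experiment halts then $T<\infty$ almost surely, so it halts with probability at most $2\delta$. Under $\mu$ it halts almost surely. Hence (4) gives
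$$\mathbb P_\mu\Big[Z\le \frac L{8\epsilon^2}\Big]^2\le e^{L/2}\cdot2\delta=2\sqrt\delta<\frac14. \qquad\square$$

## III. Lower Bounds

In this section, we describe an arm by its *offset* $\mu_j-\frac12$.

### A. One or Two Rounds

Let $\mathcal K_d$ be the family with arms $u_1,\dots,u_d,v_1,\dots,v_d$ and the $d^2$ groups $\{u_i,v_j\}$. Each arm lies in $d$ groups.

**Theorem 1.** (Lower bound for pairs) *For each $d$, there is a finite set of identifiable Gaussian instances for $\mathcal K_d$, all with $\Delta_{\min}\ge1/(4\sqrt d)$, such that the following holds. For $R\in\{1,2\}$ and $\delta\le0.01$, every $\delta$-correct $R$-round protocol satisfies*
$$\mathbb E_\mu[T]>\frac1{96}\,d^{1/R}LH \tag{7}$$
*on at least one of these instances.*

*Proof.* Let $\epsilon=1/(8\sqrt d)$. For $I,J\subseteq[d]$, define the instance $\mu(I,J)$ as follows. Arm $u_i$ has offset $\epsilon$ if $i\in I$, and $\frac14$ otherwise. Arm $v_j$ has offset $-\epsilon$ if $j\in J$, and $-\frac14$ otherwise.

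If $I$ or $J$ is empty, all gaps are at least $\frac14$, so $H\le32d=1/(2\epsilon^2)$. If $|I|=|J|=q\ge1$, then
$$H\le\frac{2q}{4\epsilon^2}+32d\le\frac q{\epsilon^2}.$$
Let $\beta=d^{1/R}L/96$, and suppose that $\mathbb E[T]\le\beta H$ on every $\mu(I,J)$. For a pair $(i,j)$, let $Z_{ij}$ count the pulls of $u_i$ and $v_j$ before round $R$, together with the pulls of agent $\{u_i,v_j\}$ in round $R$. We claim that for some $I,J$ and some $(i,j)\in I\times J$,
$$\mathbb E_{\mu(I,J)}[Z_{ij}]\le\frac L{16\epsilon^2}. \tag{8}$$

- **Case $R=1$.** Take $I=J=[d]$. The $d^2$ agents make at most $\beta d/\epsilon^2$ pulls in expectation, so one of them makes at most $\beta/(d\epsilon^2)$. This gives (8).

- **Case $R=2$.** Let $q=\lceil\sqrt d\rceil\le2\sqrt d$. By averaging, there are sets $I,J$ of size $q$ such that, under $\mu([d],[d])$, the agents indexed by $I\times J$ make at most $(q/d)^2\beta d/\epsilon^2\le4\beta/\epsilon^2$ expected pulls in round 1. By locality, the same holds under $\mu(I,J)$.

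  In round 1 under $\mu(I,J)$, the agents with $i\notin I$ behave as under $\mu(\emptyset,J)$, and those with $j\notin J$ behave as under $\mu(I,\emptyset)$. Together they make at most $\beta/\epsilon^2$ expected pulls. Thus $\mathbb E_{\mu(I,J)}[T_{\le1}]\le5\beta/\epsilon^2$. The average of $\mathbb E_{\mu(I,J)}[Z_{ij}]$ over $I\times J$ is therefore at most
  $$\frac1q\cdot\frac{5\beta}{\epsilon^2}+\frac1{q^2}\cdot\frac{\beta q}{\epsilon^2}=\frac{6\beta}{q\epsilon^2}\le\frac L{16\epsilon^2}.$$

Obtain $\mu^\circ$ from $\mu(I,J)$ by setting the offsets of $u_i$ and $v_j$ to zero. In every group other than $\{u_i,v_j\}$, the $u$-arm is still strictly better than the $v$-arm. Copying these two means to all $u$-arms and all $v$-arms gives an identifiable instance. Hence Lemma 2 applies with $\mathcal A=\{\{u_i,v_j\}\}$ and $D=\{u_i,v_j\}$. However, (8) and Markov's inequality contradict (6). $\square$

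### B. Any Number of Rounds

For $2\le k\le n-1$, let $\mathcal G_{n,k}$ consist of all $m=\binom n{k-1}$ subsets of $[n]$ of size $n-k+1$. Finding the best arms of these groups is equivalent to ranking the top $k$ arms [1, Section VI]. Note that $n\le m\le2^n$.

**Theorem 2.** (Lower bound for ranking groups) *Let $R\ge1$ and $\delta\le0.01$. For every $\delta$-correct $R$-round protocol for $\mathcal G_{n,k}$, there is an identifiable Gaussian instance with*
$$\log(1/\Delta_{\min})\le C_2\,n\log(mL) \tag{9}$$
*on which*
$$\mathbb E_\mu[T]\ge\frac{\Phi_R(m)}{2^{15}n^7}\,H. \tag{10}$$

Condition (9) ensures that the bound does not come from the iterated logarithm of a tiny gap.

In the proof, we raise a new set of arms for each round, each time by a much smaller amount. An agent that holds a raised arm cannot afford to sample at the next scale, because the instance might already be resolved at the current one. The remaining agents cannot afford much either. As far as they can tell, no new arm was raised, in which case many more agents would be doing the same work.

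*Proof.* Let $\Psi=(mL^{\min\{R,2\}})^{1/R}$ and $\beta=\Psi/(2^{13}n^7)$. If $\beta\le L$, the result follows from (3), applied to the instance with offsets $j/(4n)$. We therefore assume that $\beta>L$. Then $\Psi>2L$, which gives $m>2^R$ and hence $R\le n$. Set
$$W=n^3\beta,\qquad b=2^{13}n^3W=\frac\Psi n,\qquad\eta=\frac1{16n},\qquad\rho=2^{11}n^2m^2\sqrt L,\qquad\epsilon_s=\frac{\rho^{1-s}}4.$$
Suppose, for the purpose of contradiction, that
$$\mathbb E_\mu[T]\le\beta H\quad\text{for all Gaussian instances with }\Delta_{\min}\ge\epsilon_R/n. \tag{11}$$
All such instances satisfy (9) for a suitable $C_2$.

**The instances.** For disjoint sets of arms $B_1,\dots,B_s$ with $s\le R$, let $\mu(B_1,\dots,B_s)$ give offset $j\epsilon_\ell/n$ to each arm $j\in B_\ell$, and offset zero to all other arms. A final argument $*$ stands for the set of all remaining arms.

Since $\rho\ge2n$, the nonzero offsets are at least $\epsilon_s/n$ away from each other and from zero. Any $k$ arms meet every group. So if at least $k$ offsets are nonzero, the instance is identifiable with $H\le n^3/\epsilon_s^2$, and (11) gives
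$$\mathbb E_{\mu(B_1,\dots,B_s)}[T]\le W/\epsilon_s^2. \tag{12}$$

**The set sizes.** A given set of $a\le k-1$ arms is disjoint from exactly $M(a)=\binom{n-a}{k-1-a}$ groups. We have $M(0)=m$, $M(k-1)=1$, and $M(a)/M(a+1)\le n$.

Let $b_s=b$ for $s\le R-2$, and $b_s=b/L$ for $s\ge R-1$. Then $b_s>1$ and $\prod_{s=1}^R(nb_s)=m$. Choosing each $a_s$ in turn as small as possible, we obtain $0=a_0<a_1<\dots<a_R\le k-1$ with
$$b_s\le M(a_{s-1})/M(a_s)\le nb_s.$$
Let $|A|=a_{s-1}$, and let $B$ be a uniformly random subset of $[n]\setminus A$ of size $a_s-a_{s-1}$. By symmetry, every group $G$ that is disjoint from $A$ satisfies
$$\mathbb P[G\cap B=\emptyset]=M(a_s)/M(a_{s-1})\le1/b_s. \tag{13}$$

**The induction.** Let $\theta_s=\eta^2$ for $s<R$, and $\theta_R=L/16$. We construct sets with $|B_s|=a_s-a_{s-1}$ such that the instances $\mu^s=\mu(B_1,\dots,B_{s-1},*)$ satisfy
$$\mathbb P_{\mu^s}\big[T_{\le s-1}>\theta_s/\epsilon_s^2\big]\le4\eta(s-1),\qquad s=1,\dots,R. \tag{14}$$
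The case $s=1$ is trivial. Assume (14) for some $s<R$, and let $A=B_1\cup\dots\cup B_{s-1}$.

Consider the reference instance $\nu=\mu(B_1,\dots,B_{s-1},\emptyset,*)$. By (12) and (13), we can choose $B_s$ so that the number $Y$ of pulls made in round $s$ by the agents disjoint from $A\cup B_s$ satisfies
$$\mathbb E_\nu[Y]\le\frac W{b_s\epsilon_{s+1}^2}. \tag{15}$$
This choice defines $\mu^{s+1}$. Let $E$ be the event $\{T_{\le s-1}\le\eta^2/\epsilon_s^2\}$. The instances compared below differ by at most $\epsilon_s$ on each arm. We apply Lemma 1 to the first $s-1$ rounds, with $t=\eta^2/\epsilon_s^2$ and with functions of the history that vanish outside $E$.

- **Earlier rounds.** By (5) and (14),
  $$\mathbb P_{\mu^{s+1}}[E^c]\le4\eta(s-1)+\eta. \tag{16}$$

- **Agents disjoint from $A\cup B_s$.** Let $y=\theta_{s+1}/(2\epsilon_{s+1}^2)$. The instances $\mu^{s+1}$ and $\nu$ agree on the groups of these agents. By locality, the function $\mathbf 1_E\cdot\mathbb P[Y>y\mid\text{history}]$ is the same under both. Hence,
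  $$\mathbb P_{\mu^{s+1}}[E,\ Y>y]\le\mathbb P_\nu[Y>y]+\eta\le\frac{2W}{b_s\theta_{s+1}}+\eta\le2\eta, \tag{17}$$
  where the three steps use (5), then (15) with Markov's inequality, and then $b_s\theta_{s+1}\ge b\eta^2=2W/\eta$.

- **Agents meeting $A\cup B_s$.** Fix such an agent $G$, and let $X_G$ be its number of pulls in round $s$. Define
  $$\nu^G=\mu\big(B_1,\dots,B_{s-1},\ B_s\cup(G^c\setminus A),\ *\big),$$
  which agrees with $\mu^{s+1}$ on $G$. Its first $s$ sets contain the $k-1$ arms of $G^c$ and at least one arm of $G$, so their union meets every group. Its gaps are therefore at least $\epsilon_s/n-\epsilon_{s+1}\ge\epsilon_s/(2n)$, and (11) gives $\mathbb E_{\nu^G}[T]\le4W/\epsilon_s^2$.

  Let $z=12m^2W/(\eta^2\epsilon_s^2)$. By locality, (4), and Markov's inequality,
  $$\mathbb P_{\mu^{s+1}}[E,\ X_G>z]^2\le e^{4\eta^2}\,\mathbb P_{\nu^G}[X_G>z]\le3\cdot\frac{\eta^2}{3m^2}=\frac{\eta^2}{m^2}. \tag{18}$$

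Combining (16)–(18) with a union bound over the agents, we find that with $\mu^{s+1}$-probability at least $1-4\eta s$,
$$T_{\le s}\le\frac{\eta^2}{\epsilon_s^2}+mz+y\le\frac{13m^3W}{\eta^2\epsilon_s^2}+y\le\frac{\theta_{s+1}}{\epsilon_{s+1}^2}.$$
The last step uses $\theta_{s+1}\ge\eta^2$ and $\rho^2\ge26m^3W/\eta^4$, which holds because $W\le\Psi\le mL$. This completes the induction.

**The last round.** Let $A=B_1\cup\dots\cup B_{R-1}$. By (12) and (13), we can choose $B_R$ so that, under $\mu^R$, the set $\mathcal A$ of agents disjoint from $A\cup B_R$ makes at most $WL/(b\epsilon_R^2)$ expected pulls in round $R$. The probability that they make more than $L/(16\epsilon_R^2)$ pulls is then at most $16W/b\le\frac14$.

By (14), the probability that $T_{\le R-1}>L/(16\epsilon_R^2)$ is at most $4\eta R\le\frac14$. So with $\mu^R$-probability at least $\frac12$, these two counts sum to at most $L/(8\epsilon_R^2)$.

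Finally, let $\mu^\circ=\mu(B_1,\dots,B_R)$, which differs from $\mu^R$ by at most $\epsilon_R$ on each arm. It has only $a_R\le k-1$ nonzero offsets, so some group has all offsets zero, and $\mu^\circ$ is non-identifiable. For $G\notin\mathcal A$, adding $G^c\setminus A$ to $B_R$ gives an identifiable instance that agrees with $\mu^\circ$ on $G$. Thus Lemma 2 applies with $D=[n]$, and (6) is contradicted. $\square$

## IV. Successive Elimination with Staggered Starts

Our protocol wakes the agents in a random order, with the awake fraction growing geometrically from round to round. An estimate that many groups need is then likely to be computed early, by only a few of them. High confidence is used only in the last two rounds.

Let $\lambda=C_0\log(ndL)$ for a sufficiently large $C_0$. We use the following definitions.

- **Measurements.** For a level $\ell\ge1$, a *rough* measurement of an arm is the average of $N_\ell=4^\ell\lceil\lambda+\log\ell\rceil$ fresh rewards. A *fine* measurement uses $N'_\ell=4^\ell\lceil\lambda+L+\log\ell\rceil$ rewards. Either one is *accurate* if it is within $2^{-\ell}$ of the mean.
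- **Table and keepers.** Pooled measurements are stored in a common table. Each arm has a *keeper*, which is a fixed agent whose group contains it.
- **Elimination on $G$.** Start with all arms of $G$. For $\ell=1,2,\dots$, *request* a level-$\ell$ estimate of every remaining arm, and delete the arms whose estimates are more than $6\cdot2^{-\ell}$ below the largest. When one arm remains, return it.
- **Safeguard on $G$.** For $t=1,2,\dots$, make a separate fine level-$t$ measurement of every arm of $G$. Once the two largest estimates differ by more than $64\cdot2^{-t}$, return the leading arm.

An awake agent runs elimination and the safeguard together. It makes one safeguard pull after each elimination pull, and stops as soon as either procedure returns. The safeguard serves only to limit the cost of inaccurate measurements.

---

**Algorithm 1** Successive Elimination with Staggered Starts

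**Require:** Groups $\mathcal G$, confidence $\delta$, rounds $R$, growth factors $\alpha,\gamma\ge1$

1. Draw independent $U_G\sim\mathrm{Uniform}[0,1]$. Set $p_0=1/d$, and $e_j=-1$ for all $j$.
2. For $r=1,\dots,R$, perform Lines 3–6.
3. If $r\le R-2$, set $p_r=\alpha p_{r-1}$ and use rough measurements in Lines 4–5. Otherwise, set $p_r=\gamma p_{r-1}$ and use fine ones. (Safeguard measurements are always fine.)
4. If $r<R$, the keeper of each arm $j$ measures it at each level $1,\dots,e_j+2$ that has no table entry of the current type.
5. Every agent with $U_G\le p_r$ is *awake*, and runs elimination with the safeguard. A request for arm $j$ at level $\ell$ is answered from the table if $\ell\le e_j+1$ and an entry exists (a fine entry, if $r=R$). Otherwise, the agent measures $j$ at levels $\ell$ and $\ell+1$, and uses the former. It makes each such measurement at most once per round.
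6. Add the completed keeper and elimination measurements to the table. Set $e_j$ to the highest level at which $j$ has been requested so far, if any.
7. **Return** the arms found by the agents in round $R$.

---

**Theorem 3.** (Upper bound) *Let $\delta\le0.01$ and $R\le2+\lceil\log_2d\rceil$, and let $\alpha,\gamma\ge1$ satisfy $\alpha^{\max\{R-2,0\}}\gamma^{\min\{R,2\}}\ge d$. For every family in which each arm lies in at most $d$ groups, Algorithm 1 is $\delta$-correct, and on every identifiable instance,*
$$\mathbb E[T]\le C\sum_{j=1}^n\frac{\alpha\Lambda_j+\gamma(L+\Lambda_j)}{\Delta_j^2},\qquad\Lambda_j=\log\Big(ndL\log\frac e{\Delta_j}\Big). \tag{19}$$
*Consequently, for every $R\ge1$, there is a $\delta$-correct $R$-round protocol with*
$$\mathbb E[T]\le C\,\Phi_R(d)\sum_{j=1}^n\frac{\Lambda_j}{\Delta_j^2}. \tag{20}$$

*Proof.* Draw in advance the rewards for every measurement that a keeper, an elimination, or a safeguard could make. There are at most $3Rnd$ such measurements per level. At level $\ell$, a rough one is inaccurate with probability at most $2e^{-2\lambda}/\ell^2$, and a fine one with probability at most $2\delta^2e^{-2\lambda}/\ell^2$. The event $F$ that any of them is inaccurate therefore satisfies
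$$\mathbb P[F]\le10Rnd\,e^{-2\lambda}, \tag{21}$$
and all fine measurements are accurate with probability at least $1-\delta$.

We first check correctness. Since $p_R\ge1$, all agents are awake in round $R$, and they use only fine measurements. If these are accurate, elimination never deletes the best arm, and the safeguard can only return the best arm. In Appendix B, we show that $\mathbb E[T\mathbf 1_F]$ obeys the bound (19). Together with the estimate below, this also gives almost sure termination. For the rest of the proof, we work on $F^c$.

**Levels requested.** Let $\ell(j,G)$ be the least $\ell$ with $8\cdot2^{-\ell}<\Delta_{j,G}$, and let $\ell_j=\max_{G\ni j}\ell(j,G)$. Then $2^{\ell_j}\le16/\Delta_j$.

A suboptimal arm $j\in G$ is deleted by level $\ell$ if $\Delta_{j,G}>8\cdot2^{-\ell}$, and it can be deleted at level $\ell$ only if $\Delta_{j,G}>4\cdot2^{-\ell}$. The best arm is requested until the last deletion, and has the same gap as the second best. Hence, for every $j\in G$, in a completed elimination on $G$,
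$$\text{the last level requested for }j\text{ is }\ell(j,G)-1\text{ or }\ell(j,G). \tag{22}$$

Let $\ell_G=\max_{j\in G}\ell(j,G)$, and let $\Delta_G\le16\cdot2^{-\ell_G}$ be the gap between the top two arms of $G$. The safeguard can return at level $t$ only if $\Delta_G>62\cdot2^{-t}$, which forces $t\ge\ell_G+2$. Elimination measures each arm at most once per level, and only at levels up to $\ell_G+1$. So elimination always finishes first, and the safeguard at most doubles its cost.

**The table.** We claim that at the start of each round, the table has entries for arm $j$ at all levels $1,\dots,e_j+1$, and that it has fine entries at these levels at the start of round $R$. Initially, this is vacuous.

Suppose that a round $r<R$ changes $e_j$ to $e'_j$. The keeper ensures entries of the current type up to level $e_j+2$. If $e'_j\ge e_j+2$, then an agent that requested level $e'_j$ has measured all of the levels $e_j+2,\dots,e'_j+1$. Since round $R-1$ uses fine measurements, the claim follows.

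**Counting duplicates.** By the claim, the elimination of agent $G$ pulls arm $j$ in round $r$ only if it requests a level of at least $e_j+2$. By (22), this implies
$$\ell(j,G)>\ell(j,G')\quad\text{for all }G'\ni j\text{ that were awake in an earlier round}. \tag{23}$$
In particular, it can happen only in the first round in which $G$ is awake.

Fix $j$ and $\ell$, and consider the $M\le d$ groups $G\ni j$ with $\ell(j,G)=\ell$. For one such group, let $V$ be the minimum of $U_{G'}$ over the other $M-1$, with $V=1$ if $M=1$. Then $V$ is independent of $U_G$, and $\mathbb E[V]=1/M$.

Suppose that $G$ is awake and satisfies (23) in a round $r$ with growth factor $g$. If $r\ge2$, none of these $M$ groups was awake in round $r-1$, so $p_{r-1}\le V$. In all cases, then, $U_G\le g\max\{1/d,V\}$, which has probability at most $g(1/d+1/M)\le2g/M$. The expected number of these groups that pull $j$ for elimination is thus at most $2\alpha$ over all rough rounds together, and at most $2\gamma$ over the fine rounds.

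Each of them measures $j$ only at levels up to $\ell+1$. The keeper of $j$ makes at most one measurement of each type at each level up to $\ell_j+2$. Consecutive terms of $N_\ell$, and of $N'_\ell$, have ratio between 4 and 8, so
$$\mathbb E[T\mathbf 1_{F^c}]\le C\sum_{j=1}^n\big(\alpha N_{\ell_j}+\gamma N'_{\ell_j}\big).$$
Substituting $2^{\ell_j}\le16/\Delta_j$ gives (19).

To obtain (20), take $\alpha=\Phi_R(d)$ and $\gamma=\Phi_R(d)/L$. Rounds beyond $2+\lceil\log_2d\rceil$ can be left idle, since $\Phi_R(d)=L$ from that point on. $\square$

With $R=2+\lceil\log_2d\rceil$, $\alpha=2$, and $\gamma=1$, the bound (19) is that of [1, Theorem 2] up to a constant, with $nd$ in place of $n$ inside the logarithm. The number of rounds does not depend on the gaps or on $\delta$. For small $\delta$, far fewer rounds suffice.

**Corollary 1.** (High confidence) *For Gaussian rewards, define*
$$c_R(d)=\sup_{\mathcal G}\ \inf_{(\Pi_\delta)}\ \sup_\mu\ \limsup_{\delta\to0}\frac{\mathbb E_\mu[T]}{H\log(1/\delta)}.$$
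*Here $\mathcal G$ ranges over families with each arm in at most $d$ groups, each $\Pi_\delta$ is a $\delta$-correct $R$-round protocol, and $\mu$ is identifiable. Then, with absolute constants,*
$$c_1(d)=\Theta(d),\qquad c_2(d)=\Theta(\sqrt d),\qquad c_R(d)=\Theta(1)\ \text{ for }R\ge3.$$

*Proof.* For a fixed instance, $\Lambda_j=o(L)$ as $\delta\to0$. The upper bounds follow from (19), with $(\alpha,\gamma)=(1,d^{1/R})$ for $R\le2$ and $(\alpha,\gamma)=(d,1)$ for $R=3$. Unneeded rounds are left idle.

The instances of Theorem 1 form a finite set that does not depend on $\delta$, so one of them satisfies (7) along a sequence $\delta\to0$. This gives the lower bounds for $R\le2$, and (3) gives the remaining one. $\square$

## V. Application to Top-$k$ Ranking

For the ranking groups, Theorems 2 and 3 can be compared on the same class of instances.

**Corollary 2.** (Tradeoff for ranking groups) *Let $2\le k\le n-1$, $m=\binom n{k-1}$, $R\ge1$, and $\delta\le0.01$. For the family $\mathcal G_{n,k}$,*
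$$\frac{\Phi_R(m)}{2^{15}n^7}\ \le\ \inf_\Pi\,\sup_\mu\frac{\mathbb E_\mu[T]}{H}\ \le\ C\,\Phi_R(m)\log(mL), \tag{24}$$
*where $\Pi$ ranges over $\delta$-correct $R$-round protocols, and $\mu$ over identifiable Gaussian instances satisfying (9).*

*Proof.* The lower bound is Theorem 2. For the upper bound, apply (20) with $d=m$. Since $n\le m$, condition (9) gives $\Lambda_j=O(\log(mL))$. $\square$

These groups are nearly the hardest possible for a given overlap. For $d\ge3$, let $n$ be the largest integer with $\binom n{\lfloor n/2\rfloor}\le d$, and set $k-1=\lfloor n/2\rfloor$. Then $n=\Theta(\log d)$ and $d/2<m\le d$, so the minimax ratio in (24) lies between
$$\Omega\big(\Phi_R(d)/\log^7d\big)\qquad\text{and}\qquad O\big(\Phi_R(d)\log(dL)\big).$$
Hence (20) is optimal up to logarithmic factors in $d$ and $L$, simultaneously for all $R$ and all $\delta\le0.01$.

For fixed $\delta$, a ratio of $\mathrm{polylog}(d)$ on this family requires $\Omega(\log d/\log\log d)=\Omega(n/\log n)$ rounds, and this order of rounds suffices. With a fixed number of rounds, the loss against a central learner is exponential in $n$.

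## VI. Conclusion

We have shown that when each group is run by its own agent, the sample sharing behind the bounds of [1] has a coordination cost, given in the worst case by (1) up to logarithmic factors. At high confidence, three rounds are necessary and sufficient for a loss that is bounded independently of the overlap. At fixed confidence, the number of rounds must grow almost logarithmically with the overlap. We have not optimized the factor $n^7$ in Theorem 2. Our lower bounds concern particular families, and determining the tradeoff for every individual family remains open.

## Appendix

### A. Proof of Lemma 1

Stop the experiment just before it would exceed $t$ pulls in $D$ or $s$ pulls in total, and set $f=0$ if it has not halted by then. By monotone convergence as $s\to\infty$, it suffices to treat this bounded experiment.

Let $Q$ be the likelihood ratio of $\mu$ to $\mu'$. A pull outside $D$ leaves $Q$ unchanged. Under $\mu'$, a pull in $D$ multiplies $Q$ by a factor whose conditional second moment is at most $e^{4\epsilon^2}$. Thus $Q^2e^{-4\epsilon^2N_D}$ is a supermartingale, where $N_D$ counts the pulls in $D$ so far. It follows that $\mathbb E_{\mu'}[Q^2]\le e^{4t\epsilon^2}$. The Cauchy–Schwarz inequality and $f^2\le f$ now give (4).

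Each pull in $D$ contributes at most $2\epsilon^2$ to the KL divergence between the two transcript laws, and other pulls contribute nothing. The total is at most $2t\epsilon^2$, so (5) follows from Pinsker's inequality. $\square$

### B. The Cost of Inaccurate Measurements

Let $\tau$ be the highest level at which any of the safeguards would return if run to completion on its pre-drawn rewards. No safeguard needs more than $X=2nN'_\tau$ pulls, so no elimination makes more than $X$ pulls. Line 5 of Algorithm 1 therefore costs at most $2mRX$ pulls in total.

To bound the keepers' pulls, let $\bar\ell$ be the largest level with $N_{\bar\ell}\le X$. A request at a level $\ell\ge e_j+3$ is preceded by a completed measurement at level $\ell-1$ in the same elimination, so $\ell\le\bar\ell+1$. A round thus raises $e_j$ to at most $\max\{e_j+2,\bar\ell+1\}$, and $e_j\le\bar\ell+2R+1$ throughout.

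Using $N'_\ell\le2LN_\ell$ and $N_{\ell+1}\le8N_\ell$, the keepers make at most $4nN'_{\bar\ell+2R+3}\le8^{2R+4}nLX$ pulls. Since $R\le3+\log_2d$ and $m\le nd$, we obtain
$$T\le(ndL)^{C_1}N'_\tau, \tag{25}$$
where $C_1$ does not depend on $C_0$.

Let $\ell^*=\max_j\ell_j$ and $t\ge\ell^*+4$. Every group has $\Delta_G>8\cdot2^{-\ell^*}\ge128\cdot2^{-t}$. Its safeguard therefore returns by level $t$ unless one of its level-$t$ estimates errs by at least $\Delta_G/4>2\cdot2^{-\ell^*}$. For large enough $C_0$, this gives
$$\mathbb P[\tau>t]\le2Rnd\,\exp\big(-8\lambda4^{t-\ell^*}\big)\le\exp\big(-4^{t-\ell^*}\big).$$
Since $N'_{t+1}\le8N'_t$, it follows that $\mathbb E[(N'_\tau)^2]^{1/2}\le CN'_{\ell^*}$. By (21), (25), and the Cauchy–Schwarz inequality,
$$\mathbb E[T\mathbf 1_F]\le C(ndL)^{C_1}\sqrt{10Rnd}\;e^{-\lambda}N'_{\ell^*}\le CN'_{\ell^*}$$
once $C_0$ is large enough. This is at most a constant times the sum in (19). $\square$

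## References

[1] J. Scarlett, I. Bogunovic, and V. Cevher, "Overlapping multi-bandit best arm identification," in *IEEE Int. Symp. Inf. Theory (ISIT)*, 2019.

[2] V. Gabillon, M. Ghavamzadeh, A. Lazaric, and S. Bubeck, "Multi-bandit best arm identification," in *Conf. Neur. Inf. Proc. Sys. (NIPS)*, 2011.

[3] S. Bubeck, T. Wang, and N. Viswanathan, "Multiple identifications in multi-armed bandits," in *Int. Conf. Mach. Learn. (ICML)*, 2013.

[4] E. Even-Dar, S. Mannor, and Y. Mansour, "PAC bounds for multi-armed bandit and Markov decision processes," in *Conf. Learn. Theory (COLT)*, 2002.

[5] E. Hillel, Z. Karnin, T. Koren, R. Lempel, and O. Somekh, "Distributed exploration in multi-armed bandits," in *Conf. Neur. Inf. Proc. Sys. (NIPS)*, 2013.

[6] C. Tao, Q. Zhang, and Y. Zhou, "Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits," in *IEEE Symp. Found. Comp. Sci. (FOCS)*, 2019.

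[7] N. Karpov, Q. Zhang, and Y. Zhou, "Collaborative top distribution identifications with limited interaction," in *IEEE Symp. Found. Comp. Sci. (FOCS)*, 2020.

[8] Z. Chen, P. N. Karthik, V. Y. F. Tan, and Y. M. Chee, "Federated best arm identification with heterogeneous clients," 2022, arXiv:2210.07780.

[9] C. Réda, S. Vakili, and E. Kaufmann, "Near-optimal collaborative learning in bandits," 2022, arXiv:2206.00121.

[10] N. Karpov and Q. Zhang, "Parallel best arm identification in heterogeneous environments," 2022, arXiv:2207.08015.

[11] L. Yang, Y.-Z. J. Chen, M. H. Hajiesmaili, J. C. S. Lui, and D. Towsley, "Distributed bandits with heterogeneous agents," in *IEEE INFOCOM*, 2022.

[12] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, no. 2, 1995.

[13] Z. Karnin, "Verification based solution for structured MAB problems," in *Conf. Neur. Inf. Proc. Sys. (NIPS)*, 2016.

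[14] L. Chen and J. Li, "On the optimal sample complexity for best arm identification," 2015, arXiv:1511.03774.
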